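\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\end{quote}}
\newcommand{\qed}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\medskip}
\newcommand{\eoe}{\hspace*{\fill}$\diamondsuit$}
\renewcommand{\P}{{\rm P}}
\newcommand{\Q}{{\rm Q}}
\newcommand{\E}{{\bf E}}
\newcommand{\uP}{{\overline\P}}
\newcommand{\lP}{{\underline\P}}
\newcommand{\uE}{{\overline\E}}
\newcommand{\lE}{{\underline\E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\giv}{{\,|\,}}
\newcommand{\vt}{\vartheta}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}

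\begin{document}

\title{\bf Exactly Calibrated and Efficient Learning\\ Arbitrarily Close to Prior Near-Ignorance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A near-ignorance set of priors cannot learn about a categorical variable when every observation may be wrong. Piatti, Zaffalon, Trojani and Hutter, who proved this, asked for a principle leading to beliefs that are close to near-ignorance and still permit learning. We show that frequentist calibration is such a principle. For every identifiable observational process and every $\delta>0$, we construct one set of proper priors with three properties. Its prior predictive probabilities are within $\delta$ of the vacuous ones. Its posterior lower probabilities of convex or smooth assertions are valid confidence levels, at every sample size, every parameter value and every level above $\delta$. Finally, it learns efficiently: at interior parameter values, its posterior expectations have imprecision of order $1/n$, and its credible bounds are within order $1/n$ of the normal-theory bounds. Calibration and efficiency can be combined in the same way in every regular parametric model, except at exponentially small error probabilities. The value $\delta=0$ is impossible. For a binary diagnostic test we give two explicit priors that suffice for convex assertions, and recover the imprecise Dirichlet model as their limit when the errors vanish.
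\end{abstract}

\begin{keywords}
Near-ignorance; Latent variables; Sets of priors; Calibration; Probability matching; Imprecise Dirichlet model.
\end{keywords}

\section{Introduction}

How weak can prior beliefs be, if data are to change them? In Walley's theory \cite{Walley1991}, beliefs are sets of distributions, updated element by element with Bayes' rule. The set of all priors learns nothing. The \emph{imprecise Dirichlet model} (IDM) \cite{Walley1996} uses a smaller set, which is still vacuous about the next outcome of a categorical variable, and which does learn. Such a state is called \emph{near-ignorance}.

Piatti, Zaffalon, Trojani and Hutter \cite{Piatti2009} showed that this success depends on perfect observation. If the variable is latent and the likelihood is continuous and positive, vacuous prior expectations stay vacuous, however rare the observation errors are. They left two problems. One is to explain why the IDM works in practice. The other is to find principles that lead to a state close to near-ignorance in which learning is possible. They noted that one can discard the most extreme priors, but that the amount discarded then lacks an interpretation. Moral \cite{Moral2012} later studied restricted models of this kind, and Benavoli and Zaffalon \cite{Benavoli2011} analyzed the conflict between learning and near-ignorance in one-parameter exponential families.

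We approach the second problem through the purpose of weak priors, which is to give conclusions that can be trusted whatever the parameter is. The \emph{calibration principle} asks for this directly: a false assertion should reach posterior lower probability $1-\alpha$ with frequency at most $\alpha$. This requirement is due to Walley \cite{Walley2002}, and is called validity by Martin and Liu \cite{MartinLiu2013}. Imposed at all levels, it implies near-ignorance. We impose it whenever $1-\alpha\geq\delta$, for an arbitrarily small $\delta$. The prior is then within $\delta$ of vacuous about the next outcome, and $\delta$ has a meaning: it is the degree of belief below which we claim no guarantee.

Calibration alone is easy, since vacuous beliefs have it. The difficulty is to obtain it from Bayes' rule without wasting data. A single smooth prior is efficient, but its credible bounds have exact coverage only in special models \cite{Lindley1958}. The usual \emph{matching priors} give approximate coverage, for a chosen parameter of interest \cite{Welch1963,Datta2004}. The existence theorem of Duanmu, Roy and Smith \cite{Duanmu2020} concerns a given family of regions in a fixed experiment. Even in the Gaussian location model, the flat prior is miscalibrated for curved assertions \cite{Martin2024}. Walley \cite{Walley2002} obtains exact calibration from a contamination set of priors, at the price of conservative intervals. Inferential models pursue efficiency by leaving Bayes' rule \cite{MartinLiu2013,Martin2022}. The closest precedent for having everything is the IDM itself. With one hidden observation, it gives the Clopper--Pearson bounds for a chance \cite{Clopper1934,Walley1996} and Gaffke's bounds for a mean, whose validity and efficiency were established only recently (see \cite{Ming2026,Abraham2026}). But the IDM is one of the models that observation errors make vacuous.

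Our main result is that Bayes' rule, exact calibration and efficiency are compatible in general. One set of priors serves all sample sizes and all assertions of bounded curvature. We prove this for regular parametric models, with a cut-off on extremely small values of $\alpha$, and for categorical latent variables with no cut-off. The set can be chosen in advance for all observational processes of a given minimal quality, including the perfect one. The idea is that a prior which leans slightly against an assertion gains a factor in the posterior odds of the same order as the relative error of the normal approximation, even far in the tails. Leaning of bounded strength is therefore enough, and it moves the estimates by only $O(1/n)$.

Sections~\ref{sec:latent} and~\ref{sec:calibrated} give the setting. Section~\ref{sec:results} states the results, and answers the first problem of \cite{Piatti2009} for the diagnostic test. Section~\ref{sec:more} shows that four natural strengthenings fail.

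\section{Latent variables and regular experiments}\label{sec:latent}

Let $X_1,X_2,\ldots$ be IID latent variables with values $x_1,\ldots,x_k$, $k\geq2$, and chances $\theta$ in the closed simplex $\Theta$. We regard $\Theta$ as a subset of $\R^d$, $d=k-1$, with Euclidean norm $|\cdot|$. We observe independent manifest variables $S_1,S_2,\ldots$, with values in arbitrary spaces. Given $X_i=x_j$, the variable $S_i$ has a known density $\lambda_{ij}$ with respect to a $\sigma$-finite measure $\mu_i$. These densities form the \emph{observational process}, and
\[
p_i(s\giv\theta)=\sum_{j=1}^k\theta_j\lambda_{ij}(s).
\]
Outcomes at which all the $\lambda_{ij}$ vanish are discarded. For $\gamma>0$, let $\cL_\gamma$ be the family of all processes such that
\begin{equation}\label{eq:gamma}
\int|p_i(s\giv\theta)-p_i(s\giv\theta')|\,d\mu_i(s)\geq\gamma|\theta-\theta'|
\qquad\text{for all } i,\theta,\theta'.
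\end{equation}
A process that does not depend on $i$ belongs to some $\cL_\gamma$ if and only if $\theta$ is identifiable. Without identifiability, no method can learn $\theta$.

\begin{exmp}\label{ex:test}\rm
Suppose that $S_i$ is a report of $X_i$ which, whatever $X_i$ is, is correct with probability at least $2/3$. All such processes lie in $\cL_{1/3}$. The running example of \cite{Piatti2009} is a binary diagnostic test, with false positive rate $\eps_1>0$ and false negative rate $\eps_2>0$, where $\eps_1+\eps_2<1$. If $\theta$ is the prevalence of the disease, a test is positive with chance
\[
\xi=\eps_1+(1-\eps_1-\eps_2)\theta\in[\eps_1,1-\eps_2].
\]
The prevalence is identifiable, but near-ignorance gives vacuous predictions for every dataset.\eoe
\end{exmp}

Most of our argument needs less structure. Let $\Theta\subseteq\R^d$ be a Borel set with non-empty interior $\Theta^\circ$. An \emph{experiment} is a sequence of independent variables $S_i$ with jointly measurable densities $p_i(s\giv\theta)$, which are positive and three times continuously differentiable in $\theta$ on $\Theta^\circ$. We write $\vt$ for the true parameter, $\P_\vt$ for the sampling distribution, and $\bS=(S_1,\ldots,S_n)$. Let $\ell_i(\theta)=\log p_i(S_i\giv\theta)$, let $I_i(\theta)$ be the Fisher information of $S_i$, and put $I^{(n)}=\sum_{i\leq n}I_i$.

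A family $\cE$ of experiments on $\Theta$ is \emph{regular} if, for each compact $\cC\subset\Theta^\circ$, the following hold with positive constants $c,c_r$ that do not depend on the experiment, on $i$ and $n$, or on $\vt\in\cC$.
\begin{itemize}
\item[(R1)] $\E_\vt\exp(cM_i)\leq2$, where $M_i$ is the supremum of the norms of the first three derivatives of $\ell_i$ on the ball of radius $c$ around $\vt$.
\item[(R2)] $I_i(\vt)\geq c\,\Id$.
\item[(R3)] For each $r>0$, with $\P_\vt$-probability at least $1-e^{-c_rn}/c_r$, we have $\sum_{i\leq n}(\ell_i(\theta)-\ell_i(\vt))\leq-c_rn$ for all $\theta\in\Theta$ with $|\theta-\vt|\geq r$.
\end{itemize}
Each $\cL_\gamma$ is regular. So is IID sampling from a minimal exponential family with open natural parameter space (Lemma~\ref{lem:regular}).

\section{Calibrated sets of priors}\label{sec:calibrated}

Let $\cM$ be a set of probability measures on $\Theta$. An \emph{assertion} is a Borel set $A\subseteq\Theta$. Its posterior lower probability is $\lP(A\giv\bS)=\inf_{\pi\in\cM}\pi(A\giv\bS)$. The symbols $\uP$, $\lE$ and $\uE$ have the corresponding meanings.\footnote{A prior is left out on the null event where it gives the likelihood an infinite integral. Probabilities of events that involve an infimum or supremum over $\cM$ are outer probabilities.}

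Fix $\rho>0$. We say that $A$ is \emph{$\rho$-separated} from $\vt$ if $\vt\notin A$, and $\vt$ lies in the closure of an open ball of $\R^d$ of radius $\rho$ that does not meet $A$. A convex assertion is $\rho$-separated from every point outside it, for every $\rho$. The same holds for an assertion $\{f>x\}$ and all small $\rho$, if $f$ has a Lipschitz gradient on $\R^d$ whose norm is bounded away from zero on $\Theta$.

Fix also $\delta\in(0,1/2)$. We call $\cM$ \emph{$\delta$-calibrated} for $\cE$ if
\begin{equation}\label{eq:cal}
\P_\vt\big(\lP(A\giv\bS)\geq1-\alpha\big)\leq\alpha
\end{equation}
for every experiment in $\cE$, every $n\geq0$, every $\vt\in\Theta$, every $A$ that is $\rho$-separated from $\vt$, and every $\alpha\in(0,1-\delta]$. There is no remainder term in (\ref{eq:cal}). This is the sense in which we say that calibration is exact.

Calibration requires $\cM$ to be large. To make sure that it is not too large, we use a local version of the bounded derivative condition of Walley \cite{Walley1997}. We call $\cM$ \emph{tame} if each $\pi\in\cM$ has a density $g_\pi$ on $\Theta^\circ$, and if on each compact subset of $\Theta^\circ$ the functions $\log g_\pi$ are uniformly bounded and uniformly Lipschitz. A tame set may contain priors with almost all their mass on or near the boundary.

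\section{Learning under the calibration principle}\label{sec:results}

We first treat regular experiments, then latent variables, and then the diagnostic test.\footnote{The proofs for this section are in the appendix.}

\subsection{Regular parametric problems}

The first theorem is the Bernstein--von Mises theorem, in a form that is uniform over the priors. Its proof is standard. Let $\hat\theta_n=\vt+I^{(n)}(\vt)^{-1}\sum_{i\leq n}\nabla\ell_i(\vt)$ be the usual linearization of the maximum likelihood estimator.

\begin{thm}\label{thm:efficient}
Let $\cM$ be tame. For every experiment in a regular family and every $\vt\in\Theta^\circ$,
\begin{equation}\label{eq:bvm}
\sup_{\pi\in\cM}\big\|\pi(\cdot\giv\bS)-N\big(\hat\theta_n,I^{(n)}(\vt)^{-1}\big)\big\|_{\rm TV}=O_{\P_\vt}(n^{-1/2}).
\end{equation}
Moreover, $\uE(f\giv\bS)-\lE(f\giv\bS)=O_{\P_\vt}(1/n)$ for every bounded Lipschitz function $f$.
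\end{thm}

Thus a tame set learns as fast as a single smooth prior. The next theorem says that the small imprecision left by (\ref{eq:bvm}) is enough for exact calibration.

\begin{thm}\label{thm:general}
Let $\cE$ be regular, let $\delta\in(0,1/2)$ and $\rho>0$, and let $(\alpha_n)_{n\geq0}$ be positive numbers with $\log\alpha_n=o(n)$. There is a convex tame set of priors such that (\ref{eq:cal}) holds for every experiment in $\cE$, every $n\geq0$, every $\vt\in\Theta$, every $A$ that is $\rho$-separated from $\vt$, and every $\alpha\in[\alpha_n,1-\delta]$.
\end{thm}

One may take, for instance, $\alpha_n=10^{-100}\exp(-n^{0.99})$. The data may be discrete or continuous, and $\Theta$ need not be bounded.

\subsection{The main special case: categorical latent variables}

For latent variables, the cut-off $\alpha_n$ can be removed.

\begin{thm}\label{thm:latent}
For all $k\geq2$, $\gamma>0$, $\rho>0$ and $\delta\in(0,1/2)$, there is a convex tame set of priors on the simplex that is invariant under permutations of the categories and is $\delta$-calibrated for $\cL_\gamma$.
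\end{thm}

\begin{cor}\label{cor:latent}
This set has the following properties, for every process in $\cL_\gamma$.
\begin{enumerate}
\item A priori, every non-trivial event concerning $X_1$ has lower probability less than $\delta$ and upper probability greater than $1-\delta$.
\item For $\vt\in\Theta^\circ$, both $\lP(X_{n+1}=x_j\giv\bS)$ and $\uP(X_{n+1}=x_j\giv\bS)$ tend to $\vt_j$ in probability. Their difference is $O_{\P_\vt}(1/n)$.
\item Let $f$ be affine and non-constant, let $0<\alpha\leq1-\delta$, and define the credible bound $q=\sup\{x:\lP(f>x\giv\bS)\geq1-\alpha\}$. Then $\P_\vt(q>f(\vt))\leq\alpha$ for all $n$ and all $\vt\in\Theta$. For $\vt\in\Theta^\circ$,
\[
q=f(\hat\theta_n)-\Phi^{-1}(1-\alpha)\sqrt{\nabla f^{\top}I^{(n)}(\vt)^{-1}\nabla f}+O_{\P_\vt}(1/n),
\]
where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{cor}

Near-ignorance is motivated in \cite{Piatti2009} by two principles. \emph{Symmetry} asks that the labels of the categories be irrelevant, and it holds here exactly. \emph{Embedding} asks that the prior probabilities of an event not change when the categories are refined or pooled. By the first statement, it holds to within $\delta$. That statement follows from calibration alone, so every $\delta$-calibrated set is close to near-ignorance.

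\subsection{Explicit priors for the diagnostic test}

In Example~\ref{ex:test}, let $N^+$ be the number of positive tests, and index the sampling distribution by the value $x$ of $\xi$. The IDM with hyperparameter $s=1$, applied to $m$ positive results with the errors ignored, has extreme posteriors ${\rm Beta}(m,n-m+1)$ and ${\rm Beta}(m+1,n-m)$. Its upper probabilities of $\{\xi\leq x\}$ and $\{\xi\geq x\}$ are the binomial tails $\P_x(N^+\geq m)$ and $\P_x(N^+\leq m)$.

Put $w(\eps)=\log\eps/\log(1-\delta)$, and write $\mathbf{1}_x$ for the unit mass at $x$. Define two proper priors on $[\eps_1,1-\eps_2]$ by
\[
\pi_-\propto w(\eps_1)\mathbf{1}_{\eps_1}+\frac{d\xi}{\xi},\qquad
\pi_+\propto w(\eps_2)\mathbf{1}_{1-\eps_2}+\frac{d\xi}{1-\xi}.
\]

\begin{thm}\label{thm:test}
Consider the diagnostic test, and require (\ref{eq:cal}) for convex assertions only.
\begin{enumerate}
\item Every $\delta$-calibrated set satisfies, for all $n$, $m$ and $x\in[\eps_1,1-\eps_2]$,
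\begin{align*}
\uP(\xi\leq x\giv N^+=m)&\geq\min\{1-\delta,\ \P_x(N^+\geq m)\},\\
\uP(\xi\geq x\giv N^+=m)&\geq\min\{1-\delta,\ \P_x(N^+\leq m)\}.
\end{align*}
\item The tame set $\{\pi_-,\pi_+\}$ is $\delta$-calibrated.
\item If $m/n$ stays in a compact subset of $(\eps_1,1-\eps_2)$, the two posteriors differ from the extreme posteriors of the IDM by $O(e^{-cn})$ in total variation, for some $c>0$.
\item For fixed data and $\eps_1,\eps_2\to0$, the lower and upper probabilities that the next individual is ill tend to the IDM values $m/(n+1)$ and $(m+1)/(n+1)$.
\end{enumerate}
\end{thm}

This explains, for the diagnostic test, why the IDM works although errors are present. A user who ignores small errors gets nearly the answers of a calibrated set of priors that models them correctly. By the first statement, no calibrated set gives sharper credible bounds for $\xi$ at levels above $\delta$. The vacuous answers of \cite{Piatti2009} arise from letting $\delta\to0$ with the error rates fixed. The IDM arises from taking the limits in the other order.

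\section{On asking for more}\label{sec:more}

We now consider four ways of strengthening the results.

The first is to take $\delta=0$. By the proof of Corollary~\ref{cor:latent}, the set would then contain priors with mass arbitrarily close to one at each vertex. A positive continuous likelihood changes the odds by a bounded factor, so all predictions would be vacuous. This is the obstruction found in \cite{Piatti2009}.

The second is to require (\ref{eq:cal}) for every false assertion. Take $A=\Theta\setminus\{\vt\}$ and $\alpha=1/2$. With probability at least $1/2$, some posterior would then have an atom of mass greater than $1/2$, contradicting (\ref{eq:bvm}). Some restriction on the assertions is thus needed, as in the false confidence theorem \cite{Balch2019}.

The third is to improve the rate in (\ref{eq:bvm}). Take $x$ in the interior, and suppose that both binomial tails in Theorem~\ref{thm:test} are at most $1-\delta$. Apply the first inequality of that theorem at $x$, and the second at points decreasing to $x$. This gives
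\[
\uP(\xi\leq x\giv N^+=m)-\lP(\xi\leq x\giv N^+=m)\geq\P_x(N^+=m).
\]
By the de Moivre--Laplace theorem, the condition on the tails holds with probability tending to $1-2\delta$, and the right side is then of order $n^{-1/2}$. So the rate is optimal. In particular, no single prior is calibrated here.

The fourth is to remove the cut-off from Theorem~\ref{thm:general}. The following example shows that Theorem~\ref{thm:latent} depends on the structure of latent variable models.

\begin{exmp}\rm
Let $\Theta=[-1,1]$ and $S_i\sim N(\nu(\theta),\Id)$ in $\R^2$, where $\nu$ is smooth and injective with non-zero derivative. This experiment is regular. Choose $\nu(\theta)=(\theta,0)$ for $\theta\leq0$, and let $\nu([1/2,3/4])$ be an arc of the unit circle with first coordinate at least $1/2$. Take $\vt=0$ and $A=(0,1]$.

With probability at least $ce^{-n/2}$, the sample mean points towards the arc and has length in $[1,1+1/n]$. For any prior in a given tame set, the likelihood ratio to $\vt$ then has integral at least $cn^{-1/2}e^{n/2}$ over $A$. On $[-1,0]$ the ratio is at most $e^{n\theta/2}$, so its integral there is at most $C/n$. Hence $\lP(A\giv\bS)\geq1-\alpha$ with $\alpha=C'n^{-1/2}e^{-n/2}$, and (\ref{eq:cal}) fails for large $n$.\eoe
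\end{exmp}

\section{Conclusions}

Near-ignorance prevents learning from imperfect observations, but its frequentist guarantees can be kept. It is enough to give them up for degrees of belief below an arbitrarily small $\delta$. There are then sets of priors within $\delta$ of near-ignorance that are exactly calibrated and asymptotically efficient. Apart from exponentially small error probabilities, calibration and efficiency can also be combined in every regular parametric model.

The results have limits. Calibration is for each fixed sample size and does not cover optional stopping. Efficiency is asserted at interior points only. Outside the diagnostic test, the constants in the construction are not numerical, and finding small explicit calibrated sets is the main practical problem that remains. It is also open whether the set in Theorem~\ref{thm:latent} can be chosen independently of $\gamma$.

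\appendix

\section{Technical preliminaries}

We use the Berry--Esseen inequality for independent summands \cite[Chapter~V]{Petrov1975}: for centered $Y_i$, the Kolmogorov distance between $\sum Y_i$ and the centered normal law of the same variance is at most an absolute constant times $\sum\E|Y_i|^3/(\sum\Var Y_i)^{3/2}$. The changes of measure below follow the method of Cram\'er and of Bahadur and Ranga Rao \cite{Bahadur1960}. The direction in which we change measure is Stein's least favourable one \cite{Stein1956}.

\begin{lem}\label{lem:joint}
Let $(Y_i,Y_i')$, $i\leq n$, be independent centered pairs with $\E\exp(c_0(|Y_i|+|Y_i'|))\leq C_0$. Put $T=n^{-1/2}\sum Y_i$ and $T'=n^{-1/2}\sum Y_i'$. For $0\leq v\leq C_0\sqrt n$, we have $\P(|T'|\geq v)\leq2e^{-cv^2}$. If also $\Var Y_i\geq c_0$ for all $i$, then for every interval $J$
\[
\P(T\in J,\ |T'|\geq v)\leq C\big(|J|+n^{-1/2}\big)e^{-cv^2}.
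\]
The constants depend only on $c_0$ and $C_0$.
\end{lem}

\noindent{\bf Proof.} There are $\tau_0,C_1>0$ such that the following holds for $|\tau|\leq\tau_0$. First, $\E e^{\tau Y_i'}\leq e^{C_1\tau^2}$. Second, under the law $\P^\tau$ with density proportional to $\exp(\tau\sum Y_i')$, the $Y_i$ are independent, with bounded third absolute moments and, under the additional assumption, variances at least $c_0/2$. Take $\tau=c_1v/\sqrt n$, where $c_1=\min\{\tau_0/C_0,1/(2C_1)\}$. Then
\[
\P(T\in J,\ T'\geq v)\leq e^{C_1n\tau^2-\tau v\sqrt n}\,\P^\tau(T\in J)\leq e^{-c_1v^2/2}\,\P^\tau(T\in J).
\]
The same argument applies to $-T'$. For the first claim take $J=\R$. For the second, apply the Berry--Esseen inequality under $\P^\tau$.\qed

\begin{lem}\label{lem:regular}
If $\Theta$ is convex and the $\ell_i$ are concave, then (R1) and (R2) imply (R3). The families $\cL_\gamma$, and the exponential families mentioned in Section~\ref{sec:latent}, are regular.
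\end{lem}

\noindent{\bf Proof.} It suffices to prove (R3) for small $r$. By Lemma~\ref{lem:joint}, outside an event of exponentially small probability,
\[
\textstyle|\sum\nabla\ell_i(\vt)|\leq nr^2,\qquad\sum\nabla^2\ell_i(\vt)\leq-\frac12cn\,\Id,\qquad\sum M_i\leq Cn.
\]
Taylor's formula then gives $\sum(\ell_i(\theta)-\ell_i(\vt))\leq-cnr^2/8$ for $|\theta-\vt|=r$. Concavity extends this to $|\theta-\vt|\geq r$.

In $\cL_\gamma$ we have $\lambda_{ij}(s)\leq p_i(s\giv\theta)/\theta_j$, so the derivatives of $\ell_i$ are bounded by constants on compact subsets of $\Theta^\circ$. By the Cauchy--Schwarz inequality, (\ref{eq:gamma}) gives $I_i\geq\gamma^2\Id$. In an exponential family, the score is the centered sufficient statistic, which has an exponential moment and a non-singular covariance, and the higher derivatives are non-random. In both cases $\ell_i$ is concave.\qed

We now fix some notation. A \emph{task} consists of an experiment, a sample size $n$, a point $\vt$, an assertion $A$ that is $\rho$-separated from $\vt$, and a level $\alpha\in(0,1-\delta]$. Write
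\[
\alpha=\Phi(-z),\qquad t=(1-\alpha)/\alpha,
\]
so that $z\geq\Phi^{-1}(\delta)$ and $t\geq\delta$. A prior \emph{passes} the task if its posterior odds on $A$ are at least $t$ with $\P_\vt$-probability at most $\alpha$. Inequality (\ref{eq:cal}) holds as soon as one member of $\cM$ passes. We may therefore use a different prior for each task, provided that all of them together form a tame set.

Given a task, we translate and rotate $\R^d$ so that $\vt=0$ and $A$ does not meet the ball
\begin{equation}\label{eq:ball}
\{\theta:|\theta|^2+\rho\theta_1<0\}.
\end{equation}
This is possible because a separating ball contains a ball of radius $\rho/2$ with $\vt$ on its boundary. We write $\theta=(\theta_1,\theta_\perp)$, and $e_1$ for the first unit vector. We put $\P=\P_\vt$, $\ell=\sum_{i\leq n}(\ell_i-\ell_i(0))$ and $L=e^\ell$.

A \emph{floor} is a Lipschitz function $b:\Theta^\circ\to(0,1]$ with $\int b\leq\delta/4$. An \emph{$(r,B)$-bump} is a $B$-Lipschitz function $\varphi\geq0$ on $\R^d$, supported in $\Theta^\circ$ within distance $r$ of $\vt$, with $\int\varphi\leq1$. We denote by $\pi_{b,\varphi}$ the prior on $\Theta^\circ$ with density proportional to $\max(b,\varphi)$. Positive constants $C,c$, and those in $O(\cdot)$, may change from line to line. They depend on the family, on $\delta$ and $\rho$, and on the compact sets named in the statement, but not on the task.

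The next lemma is the central one.

\begin{lem}\label{lem:moderate}
Let $\cE$ be regular, let $\cC\subset\Theta^\circ$ be compact, and let $r>0$. There are $\eps_0,B>0$ such that, for every task with $\vt\in\cC$ and $1+|z|\leq\eps_0\sqrt n$, there is an $(r,B)$-bump $\varphi$ for which $\pi_{b,\varphi}$ passes, whatever the floor $b$.
\end{lem}

\noindent{\bf Proof.} Put $\eps=(1+|z|)/\sqrt n$. We choose a large number $K$, and then $\eps_0$ small depending on $K$. Note that $n\geq\eps_0^{-2}$. The constants $C,c$ and those in $O(\cdot)$ do not depend on $K$, but primed constants may.

\smallskip\emph{Step 1: coordinates and bump.} Substitute $\theta_1=\eta_1-2|\eta_\perp|^2/\rho$ and $\theta_\perp=\eta_\perp$. If $\eta_1<0$ and $\theta_1\geq-\rho/2$, then
\[
|\theta|^2+\rho\theta_1\leq|\theta_\perp|^2+\rho\theta_1/2=\rho\eta_1/2<0.
\]
So, near the origin, $A\subseteq\{\eta_1\geq0\}$. A further linear map, bounded and with bounded inverse, gives coordinates $h$ in which this half-space is $\{h_1\geq0\}$ and $I^{(n)}(0)=n\,\Id$. The Jacobian of $h\mapsto\theta$ is constant. Conditions (R1) and (R2) hold at the origin in the new coordinates, with other constants. Put
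\[
U=\{|h|\leq1/K\},\qquad\varphi=e^{1-Kh_1}\min\{1,(2-K|h|)_+\}.
\]
For large $K$ this is an $(r,B)$-bump, with $B$ depending on $K$. On $U$ we have $\max(b,\varphi)=e^{1-Kh_1}\geq1$.

\smallskip\emph{Step 2: a second sampling distribution.} For small $|h|$, the likelihood ratio of $S_i$ lies between $e^{-|h|M_i}$ and $e^{|h|M_i}$. By (R1), we may differentiate expectations under the integral sign, and $M_i$ has a bounded exponential moment under $\P_h$. Also, a function of $S_i$ bounded by $1+M_i^2$ has expectations under $\P_h$ and $\P$ that differ by $O(|h|)$. It follows that $m(h):=n^{-1}\E_h\nabla\ell(0)$ satisfies $m(0)=0$ and has derivative $\Id+O(|h|)$, and that
\begin{equation}\label{eq:moments}
\E_h\nabla\ell(h)=0,\qquad\E_h\nabla^2\ell(h')=-n\big(\Id+O(|h|+|h'|)\big).
\end{equation}
Expanding $\ell(0)=0$ around $h$ gives $\E_h\ell(h)=\frac n2|h|^2(1+O(|h|))$.

By the inverse function theorem, the equation $m(h)=\lambda e_1$ has a continuous solution $h=\lambda e_1+O(\lambda^2)$ for small $|\lambda|$. By the intermediate value theorem, there is a point $a$ on this curve such that
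\[
\E_a\ell(a)=z^2/2,\qquad a=\frac z{\sqrt n}\big(e_1+O(\eps)\big),\qquad m(a)=\frac z{\sqrt n}\big(1+O(\eps)\big)e_1.
\]
Put $\Q=\P_a$. Introduce coordinates $y$ by $h=y_1a/z+(0,y_\perp)/\sqrt n$, where $a/z$ means $e_1/\sqrt n$ if $z=0$. Then $\sqrt n\,h=(\Id+O(\eps))y$. In these coordinates, $U$ is a convex set lying between the balls of radii $\sqrt n/(2K)$ and $2\sqrt n/K$. The point $a\in U$ becomes $ze_1$, and $Kh_1=\kappa y_1$, where
\[
\kappa=\frac K{\sqrt n}\big(1+O(\eps)\big),\qquad\kappa(1+|z|)\leq1.
\]
Write $F(y)=\ell(h)$. We have
\begin{equation}\label{eq:means}
\E_\Q F(ze_1)=z^2/2,\quad\E_\Q\nabla F(ze_1)=0,\quad\E_\Q\nabla F(0)=z(1+O(\eps))e_1.
\end{equation}
The last vector is an exact multiple of $e_1$. On the segment from $0$ to $ze_1$, the mean of $\nabla^2F$ is $-\Id+O(\eps)$ under both $\P$ and $\Q$.

\smallskip\emph{Step 3: two expansions.} Let $\tilde F=F-\E_\Q F$, and define
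\[
W=\int_0^1\nabla\tilde F(\tau ze_1)\,d\tau,\qquad T=W_1.
\]
Then $F(ze_1)=z^2/2+zT$, so that
\begin{equation}\label{eq:rn}
d\P/d\Q=\exp(-z^2/2-zT).
\end{equation}
Call $n^{-1/2}\sum(Y_i-\E_\Q Y_i)$ a \emph{standard sum} if $Y_i$ is a function of $S_i$ with $|Y_i|\leq CM_i$. For $y_0\in\{0,ze_1\}$, the entries of
\[
W,\qquad\eps^{-1}\big(\nabla\tilde F(y_0)-W\big),\qquad\sqrt n\,\nabla^2\tilde F(y_0),\qquad n^{-1/2}\textstyle\sum(M_i-\E_\Q M_i)
\]
are standard sums. For the second expression, this follows from the mean value theorem and $|a|\leq2\eps$. Let $V$ be one plus the largest absolute value of these finitely many entries. For $T$ we have $Y_i=\partial_1\ell_i(0)+O(\eps M_i)$. Hence, under both $\P$ and $\Q$, these summands have variances bounded below, and $\Var T=1+O(\eps)$.

Let $\Omega$ be the event that $V\leq\sqrt n/K^2$ and that $L\leq e^{-c'n}$ outside $U$, with $c'$ taken from (R3). Standard sums have $\P$-mean $O(\eps\sqrt n)$. By Lemma~\ref{lem:joint} and (R3), for small $\eps_0$,
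\begin{equation}\label{eq:bad}
\P(\Omega^c)\leq C'e^{-c''n}\leq n^{-1/2}e^{-z^2/2}.
\end{equation}
On $\Omega$, the third derivatives of $F$ are $O(n^{-1/2})$ in $U$. Put $R(v)=\eps v^2+v^3/\sqrt n$, and
\[
F_0(y)=(ze_1+W)\cdot y-\tfrac12|y|^2=\tfrac12z^2+zT+W\cdot(y-ze_1)-\tfrac12|y-ze_1|^2.
\]
Apply Taylor's formula once at $ze_1$ and once at $0$, and use (\ref{eq:means}). On $\Omega$, for $y\in U$,
\begin{align}
F(y)&\leq F_0(y)+CR(V+|y-ze_1|),\label{eq:up}\\
F(y)&\geq F_0(y)-CR(V+|y|)-C\eps|z||y_1|.\label{eq:low}
\end{align}

\emph{Step 4: the posterior odds.} Fix data in $\Omega$. Let $N$ and $D$ be the integrals of $e^{F(y)-\kappa y_1}$ over $U\cap\{y_1\geq0\}$ and $U\cap\{y_1<0\}$. Put
\[
w=z+T-\kappa,\qquad\psi(x)=\log\big(\Phi(x)/\Phi(-x)\big).
\]
We claim that
\begin{equation}\label{eq:odds}
\log(N/D)\leq\psi(w)+CR(V).
\end{equation}
The function $e^{F_0(y)-\kappa y_1}$ is a constant $H$ times the density of a normal vector $Y$ with mean $(w,W_\perp)$ and covariance $\Id$. Note that $-w\leq CV$, because $z$ is bounded below. For a standard normal $\zeta$, real $x$ and $u\geq0$,
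\begin{equation}\label{eq:gauss}
\Pr(|\zeta|\geq x_++u\giv\zeta\geq x)\leq2e^{-x_+u-u^2/2}.
\end{equation}

Condition first on $Y_1\geq0$. By (\ref{eq:gauss}) with $x=-w$, the variable $G=(|Y-ze_1|-CV)_+$ satisfies $\Pr(G>u)\leq Ce^{-cu^2}$. We have $R(V+|Y-ze_1|)\leq CR(V)+CR(G)$, and $R(G)\leq\eps(G^2+G^3)$. When $Y\in U$, also $G\leq3\sqrt n/K$, and so $R(G)\leq(\eps+3/K)G^2$. Since $e^x\leq1+xe^x$, the conditional mean of $e^{CR(G)}1_U(Y)$ is at most $1+C\eps$ for large $K$. As $R(V)\geq\eps$, (\ref{eq:up}) gives
\[
N\leq H\,\Phi(w)\,e^{CR(V)}.
\]

Condition next on $Y_1<0$. By (\ref{eq:gauss}) with $x=w$, the variable $(|Y|-CV)_+$ has the same kind of tail. Hence $Y\notin U$ has conditional probability at most $Ce^{-cn/K^2}\leq\eps$, and $R(V+|Y|)$ has conditional mean at most $CR(V)$. The conditional mean of $|z||Y_1|$ is at most $CV^2$. Indeed, if $z\geq4V$, then $w\geq z/2$, and $|Y_1|$ has mean at most $2/w$ by (\ref{eq:gauss}). Otherwise $|z|\leq CV$, and $|Y_1|$ has mean at most $CV$. Conditioning also on $Y\in U$, and applying Jensen's inequality to (\ref{eq:low}), we get
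\[
D\geq H\,\Phi(-w)\,e^{-CR(V)}.
\]
This proves (\ref{eq:odds}).

On $\Omega$ we have $L\geq c$ for $|h|\leq1/n$. So the integral of $L\max(b,\varphi)$ over the complement of $A$ is at least $cn^{-d}$. Its integral outside $U$ is at most $2e^{-c'n}$. The posterior odds on $A$ are therefore at most $N/D+Cn^de^{-c'n}\leq N/D+\eps t$. If they reach $t=e^{\psi(z)}$, then $\psi(z)-\psi(w)\leq CR(V)$. Now $\psi'(x)\geq c(1+|x|)$, which implies $\psi(z)-\psi(z-x)\geq cx(1+|z|)$ for $x\geq0$. We conclude that, on $\Omega$, odds of at least $t$ force
\begin{equation}\label{eq:force}
T\geq\kappa-\frac{CR(V)}{1+|z|}.
\end{equation}

\emph{Step 5: the sampling probability.} Consider first the part of $\Omega$ where (\ref{eq:force}) holds and $T<\kappa$. Split it according to $j\leq V<j+1$, where $1\leq j\leq\sqrt n/K^2$. On the $j$-th piece, $T$ lies in a fixed interval of length $Cj^3/\sqrt n$, and $|zT|\leq1+C(\eps_0+K^{-2})j^2$. By (\ref{eq:rn}), and Lemma~\ref{lem:joint} under $\Q$, the $\P$-probability of this part is at most
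\begin{equation}\label{eq:strip}
\frac{Ce^{-z^2/2}}{\sqrt n}\sum_{j\geq1}j^3\exp\big(C(\eps_0+K^{-2})j^2-c(j-1)^2\big)\leq\frac{Ce^{-z^2/2}}{\sqrt n},
\end{equation}
for large $K$ and small $\eps_0$.

For the remaining part, we show that
\begin{equation}\label{eq:main}
\P(T\geq\kappa)\leq\Phi(-z-\kappa)+Cn^{-1/2}e^{-z^2/2}.
\end{equation}
Let $z\geq1$. By (\ref{eq:rn}), the left side is $e^{-z^2/2}\E_\Q[e^{-zT};T\geq\kappa]$. The function $e^{-zx}1_{\{x\geq\kappa\}}$ has total variation at most $2$ and integral at most $1/z$. By the Berry--Esseen inequality, replacing $T$ by a normal variable of the same variance changes the expectation by $O(n^{-1/2})$. Replacing that variance by $1$ changes the density uniformly by $O(\eps)$, and the expectation by $O(\eps/z)=O(n^{-1/2})$. For standard normal $T$ the whole expression equals $\Phi(-z-\kappa)$.

If $z<1$, then $|z|\leq C$ and $\eps=O(n^{-1/2})$. By (\ref{eq:moments}), the mean of $\partial_1F(\tau ze_1)$ is $-\tau z+O(\eps)$ under $\P$, and $(1-\tau)z+O(\eps)$ under $\Q$. So $T$ has $\P$-mean $-z+O(\eps)$, and the Berry--Esseen inequality under $\P$ gives (\ref{eq:main}).

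Finally, $\kappa(1+|z|)\leq1$ implies $\Phi(-z)-\Phi(-z-\kappa)\geq c\kappa e^{-z^2/2}$. Adding (\ref{eq:bad}), (\ref{eq:strip}) and (\ref{eq:main}), we find that the odds reach $t$ with probability at most
\[
\alpha-(cK-C)\,n^{-1/2}e^{-z^2/2}.
\]
This is at most $\alpha$ when $K\geq C/c$.\qed

\begin{lem}\label{lem:small}
Let $\cE$, $\cC$ and $r$ be as in Lemma~\ref{lem:moderate}, and fix $n_0$ and $\alpha_*>0$. There is $B$ such that, for every task with $\vt\in\cC$, $n\leq n_0$ and $\alpha\geq\alpha_*$, there is an $(r,B)$-bump $\varphi$ for which $\pi_{b,\varphi}$ passes, whatever the floor $b$. For $\cE=\cL_\gamma$, the restriction $\alpha\geq\alpha_*$ is not needed.
\end{lem}

\noindent{\bf Proof.} Take $r'\leq\min(r,\rho)$ small. Let $\varphi$ be the multiple of $(r'/2-|\theta+r'e_1/2|)_+$ with integral one. It vanishes outside the ball (\ref{eq:ball}), so the odds on $A$ are at most $\exp(r'\sum M_i)\int Lb$. Since $\E L(\theta)\leq1$, Markov's inequality gives
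\[
\textstyle\P(\int Lb\geq t/2)\leq\delta/(2t)\leq\alpha/2.
\]
For small $r'$, we also have $\P(r'\sum M_i>\log2)\leq\alpha_*/2$ for all $n\leq n_0$. In $\cL_\gamma$ the $M_i$ are bounded, and this last probability is zero for small $r'$.\qed

The last lemma treats exponentially small levels. Put $Z_i=\nabla\ell_i(0)$, $Z=\sum Z_i$, and
\[
D_*=n^{-(d+1)/2}\exp(|Z_\perp|/\sqrt n).
\]

\begin{lem}\label{lem:far}
Let $\cE=\cL_\gamma$, let $\cC,\cC'\subset\Theta^\circ$ be compact with $\cC'$ convex, and let $\eta>0$. There is $\Gamma$ such that, for every task with $\vt\in\cC$ and $n\geq1$, and every $u\geq e^{\eta n}$,
\[
\P\Big(\int_{\cC'}L\,d\theta\geq uD_*\Big)\leq\Gamma/u.
\]
\end{lem}

\noindent{\bf Proof.} Constants may now depend on $\eta$. For bounded $n$, Markov's inequality suffices, so let $n$ be large. Let $\cC''\subset\Theta^\circ$ be a compact convex neighbourhood of $\cC\cup\cC'$. Since the densities are affine in the parameter,
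\[
L(\theta)=\prod_{i\leq n}(1+\theta\cdot Z_i),\qquad\E_\theta Z=I^{(n)}(0)\,\theta.
\]
The $Z_i$ are bounded, and on $\cC''$ the factors of $L$ lie in $[c,C]$.

\smallskip\emph{Step 1: reduction to a grid.} Let $E$ be the event that the smallest eigenvalue of $\sum Z_iZ_i^\top$ is less than $c_1n$. For $\theta\in\cC'$, this matrix has $\P_\theta$-mean at least $cn\,\Id$. So, for small $c_1$, Lemma~\ref{lem:joint} gives $\P_\theta(E)\leq Ce^{-cn}$. By Markov's inequality, the part of our event that lies in $E$ has probability at most
\[
u^{-1}n^{(d+1)/2}\int_{\cC'}\P_\theta(E)\,d\theta\leq C/u.
\]
Outside $E$ we have $\nabla^2\ell\leq-cn\,\Id$ on $\cC'$. If $\theta^*$ maximizes $\ell$ on $\cC'$, then $\int_{\cC'}L\leq Cn^{-d/2}L(\theta^*)$. A cube of the grid $n^{-1/2}\mathbf{Z}^d$ containing $\theta^*$ has a vertex $g$ with $\nabla\ell(\theta^*)\cdot(g-\theta^*)\geq0$, and hence with $\ell(g)\geq\ell(\theta^*)-C$. So the rest of our event is contained in the union of the events
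\[
E_g=\{\ell(g)\geq x+|Z_\perp|/\sqrt n\},\qquad x=\log(u/\sqrt n)-C,
\]
over grid points $g$ within $\sqrt{d/n}$ of $\cC'$. Since $x\geq\eta n/2$ and $\ell(g)\leq Cn|g|$, we need only keep points with $|g|\geq c$.

\smallskip\emph{Step 2: one grid point.} Put $k_n(\theta)=\E_\theta\ell(\theta)$, and
\[
\Delta(g)=n^{-1/2}\big(|\E_gZ_\perp|+|k_n(g)-x|\big).
\]
Changing measure to $\P_g$ gives
\[
\P(E_g)\leq\sum_{j\geq1}e^{-x-j+1}\,\P_g\big(j-1\leq\ell(g)-x<j,\ |Z_\perp|\leq j\sqrt n\big).
\]
On the $j$-th event, either $\ell(g)$ or a coordinate of $Z_\perp$ differs from its $\P_g$-mean by at least $\sqrt n(\Delta(g)-2j)_+/d$. All the summands are bounded, and
\[
\Var_g\log(1+g\cdot Z_i)\geq c\,\Var_0(g\cdot Z_i)\geq c.
\]
By Lemma~\ref{lem:joint}, the $j$-th probability is at most $Cn^{-1/2}\exp(-c(\Delta(g)-2j)_+^2)$, and so at most $Cn^{-1/2}e^{j/2-\Delta(g)/4}$. Summing over $j$,
\begin{equation}\label{eq:point}
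\P(E_g)\leq Cu^{-1}e^{-\Delta(g)/4}.
\end{equation}

\emph{Step 3: counting.} We claim that, for $R\geq1$, at most $CR^d$ of the points kept have $\Delta(g)\leq R$. There are $O(n^{d/2})$ points in all, so we may assume that $R/\sqrt n$ is less than a small constant. Let $v$ be the unit vector in the direction of $I^{(n)}(0)^{-1}e_1$. The bound on $\E_gZ_\perp$ gives $g=\lambda v+O(R/\sqrt n)$ for some real $\lambda$. Then $\lambda v\in\cC''$ and $|\lambda|\geq c$. The function
\[
k_n(\theta)=\sum_i\E\big[(1+\theta\cdot Z_i)\log(1+\theta\cdot Z_i)\big]
\]
is $Cn$-Lipschitz on $\cC''$, so $|k_n(\lambda v)-x|\leq CR\sqrt n$. Its gradient vanishes at $0$, and its Hessian is $\sum\E[Z_iZ_i^\top/(1+\theta\cdot Z_i)]\geq cn\,\Id$. Thus $\lambda\mapsto k_n(\lambda v)$ is monotone on each side of $0$, with absolute slope at least $cn$ in the range considered. This confines $\lambda$ to two intervals of length $CR/\sqrt n$, and proves the claim.

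It follows that $\sum_ge^{-\Delta(g)/4}\leq C$. Summing (\ref{eq:point}) completes the proof.\qed

\section{Proofs of the main results}

\noindent{\bf Proof of Theorem~\ref{thm:efficient}.} Write $\theta=\vt+y/\sqrt n$, and put
\[
\textstyle J=I^{(n)}(\vt)/n,\quad W=n^{-1/2}\sum\nabla\ell_i(\vt),\quad V=n^{-1/2}\|\sum\nabla^2\ell_i(\vt)+nJ\|.
\]
The eigenvalues of $J$ lie in $[c,C]$. Both $W$ and $V$ are $O_\P(1)$, and $\sum M_i\leq Cn$ with probability tending to one. On this event, for small $r$ and $|y|\leq r\sqrt n$, uniformly in $\pi\in\cM$,
\[
\log\frac{L(\theta)g_\pi(\theta)}{L(\vt)g_\pi(\vt)}=W\cdot y-\tfrac12y^\top Jy+O\Big(\frac{|y|+V|y|^2+|y|^3}{\sqrt n}\Big).
\]
If $V\leq r\sqrt n$, the remainder has absolute value at most $C+y^\top Jy/4$. Outside this ball, the likelihood ratio is exponentially small by (R3), while $g_\pi(\vt)$ is bounded below. Using $|e^x-1|\leq|x|e^{|x|}$, we see that the posterior of $y$ is proportional to $\exp(W\cdot y-y^\top Jy/2)\,dy+\nu_\pi$, where the signed measures $\nu_\pi$ satisfy
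\[
\sup_\pi\int\big(1+\min(|y|,\sqrt n)\big)\,d|\nu_\pi|=O_\P(n^{-1/2}).
\]
Normalizing gives (\ref{eq:bvm}). Extend $f$ to a bounded Lipschitz function on $\R^d$. Since $|f(\theta)-f(\vt)|\leq Cn^{-1/2}\min(|y|,\sqrt n)$, all posterior means of $f$ are within $O_\P(1/n)$ of its mean under the normal law.\qed

\noindent{\bf Proof of Theorem~\ref{thm:general}.} Choose compact sets $\cC_j$, $j\geq1$, with union $\Theta^\circ$, each contained in the interior of the next. Put $\cC_0=\cC_{-1}=\emptyset$. Choose $r_j>0$ so that the closed ball of radius $r_j$ around any point of $\cC_j\setminus\cC_{j-1}$ lies in $\Theta^\circ\setminus\cC_{j-2}$. For sufficiently small $\beta_j\in(0,2^{-j}]$, the function
\begin{equation}\label{eq:floor}
b(\theta)=\sum_{j\geq1}\beta_j\min\{1,{\rm dist}(\theta,\R^d\setminus\cC_j)\}
\end{equation}
is a floor.

Consider the tasks with $\vt\in\cC_j\setminus\cC_{j-1}$. Lemma~\ref{lem:moderate}, applied to $\cC_j$ and $r_j$, gives a number $\eps_0=\eps_0(j)$ that does not depend on $b$. Suppose that a task is not covered by that lemma, and that $n$ is large in terms of $j$. Since $z$ is bounded below, we then have $z\geq\eps_0\sqrt n/2$, and so
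\begin{equation}\label{eq:large}
t\geq e^{z^2/2}\geq e^{\eta_jn},\qquad\eta_j=\eps_0(j)^2/8.
\end{equation}
For large $n$, this contradicts $\alpha\geq\alpha_n$. Lemma~\ref{lem:small} covers the finitely many remaining sample sizes. So there is $B_j$ such that each of these tasks is passed by some $\pi_{b,\varphi}$, where $\varphi$ is an $(r_j,B_j)$-bump.

For $\vt\in\Theta\setminus\Theta^\circ$, use the prior proportional to $b\,d\theta+\mathbf{1}_\vt$, as in the contamination argument of \cite{Walley2002}. Its odds on any $A\not\ni\vt$ have $\P_\vt$-mean at most $\delta$. They reach $t$ with probability at most $\delta/t\leq\alpha$.

Let $\cM$ be the convex hull of all the priors chosen. It satisfies (\ref{eq:cal}) in the required range. The normalizing constants of the chosen priors lie between $\int b$ and $2$. On $\cC_i$, the floor is bounded away from zero, and only bumps with $j\leq i+1$ can be non-zero. So the densities are uniformly Lipschitz on $\cC_i$, and uniformly bounded away from zero and infinity. These bounds pass to convex combinations. Hence $\cM$ is tame.\qed

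\noindent{\bf Proof of Theorem~\ref{thm:latent}.} We repeat the previous proof with convex sets $\cC_j$. Lemma~\ref{lem:small} now covers all levels, for any bounded range of $n$. It remains to treat, for each $i$, the tasks with $\vt\in\cC_i\setminus\cC_{i-1}$, large $n$, and $t\geq e^{\eta_in}$, as in (\ref{eq:large}).

Let $\Gamma_{ij}$ be the constant of Lemma~\ref{lem:far} for $\cC_i$, $\cC_j$ and $\eta_i$. It does not depend on $b$. In (\ref{eq:floor}), take $\beta_j$ so small that also $\beta_j\Gamma_{ij}\leq4^{-j}$ for all $i\leq j$. Then $\Gamma_i:=\sum_j2^j\beta_j\Gamma_{ij}$ is finite for each $i$. If $\int Lb\geq uD_*$, then $\int_{\cC_j}L\geq2^{-j}\beta_j^{-1}uD_*$ for some $j$. Since $2^{-j}\beta_j^{-1}\geq1$, the lemma gives
\begin{equation}\label{eq:floorbound}
\textstyle\P(\int Lb\geq uD_*)\leq\Gamma_i/u\qquad\text{for }u\geq e^{\eta_in}.
\end{equation}

Next we bound the likelihood from below on a small set outside $A$. Consider the points $\theta$ with
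\[
-\frac{10/\rho+1}{n}\leq\theta_1\leq-\frac{10}{\rho n},\qquad
\Big|\theta_\perp-\frac{2}{\sqrt n}\frac{Z_\perp}{|Z_\perp|}\Big|\leq\frac1{\sqrt n},
\]
where $Z_\perp/|Z_\perp|$ is read as $0$ if $Z_\perp=0$. For large $n$, this set lies in the ball (\ref{eq:ball}). Its volume is $cn^{-(d+1)/2}$, and on it
\[
\ell(\theta)\geq\theta\cdot Z-Cn|\theta|^2\geq|Z_\perp|/\sqrt n-C.
\]
So the integral of $L$ over this set is at least $c_iD_*$, for a constant $c_i>0$.

Let $\varphi$ be the multiple of $(r'-|\theta|)_+$ with integral one. Choose $r'\leq r_i$, depending only on $i$, so small that $c_i\varphi\geq2\Gamma_i+2$ for $|\theta|\leq r'/2$, and that $L\leq e^{\eta_in/2}$ for $|\theta|\leq r'$. For large $n$,
\[
\int_{A^c}L\max(b,\varphi)\geq(2\Gamma_i+2)D_*,\qquad\int L\varphi\leq e^{\eta_in/2}\leq tD_*.
\]
Odds of at least $t$ therefore force $\int Lb\geq(2\Gamma_i+1)tD_*$. By (\ref{eq:floorbound}), this has probability at most $1/(2t)\leq1/(1+t)=\alpha$. So $\pi_{b,\varphi}$ passes.

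Tameness follows as before. Finally, add the images of all the priors under permutations of the categories, and take the convex hull. Finite unions and convex hulls of tame sets are tame, and enlarging a set preserves (\ref{eq:cal}).\qed

\noindent{\bf Proof of Corollary~\ref{cor:latent}.} Let $\vt$ be a vertex, so that $A=\Theta\setminus\{\vt\}$ is convex. With $n=0$ and $\alpha=1-\delta$, inequality (\ref{eq:cal}) says that $\lP(A)<\delta$. So some prior gives the vertex mass greater than $1-\delta$. This proves the first statement. The second is Theorem~\ref{thm:efficient} with $f(\theta)=\theta_j$. For the third, $q>f(\vt)$ implies that the convex assertion $\{f>f(\vt)\}$ has lower probability at least $1-\alpha$, so (\ref{eq:cal}) applies. By (\ref{eq:bvm}), the posterior $\alpha$-quantiles of $f$ differ from the normal one by $O_\P(n^{-1/2})$ standard deviations, uniformly in $\pi$. This gives the expansion of $q$.\qed

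\noindent{\bf Proof of Theorem~\ref{thm:test}.} We treat the assertions $\{\xi\leq x\}$ and the prior $\pi_-$. The other side is symmetric. Put $L(\xi)=\xi^m(1-\xi)^{n-m}$, $a=\eps_1$ and $w=w(a)$.

1. The binomial family has monotone likelihood ratios. So $\pi(\xi>x\giv N^+=m)$ is non-decreasing in $m$ for each prior, and the same is true of the lower envelope. Suppose that $\uP(\xi\leq x\giv N^+=m)<\alpha\leq1-\delta$. Then $\lP(\xi>x\giv N^+)\geq1-\alpha$ whenever $N^+\geq m$, and (\ref{eq:cal}) gives $\P_x(N^+\geq m)\leq\alpha$. Now let $\alpha$ decrease.

2. The function $y\mapsto\log L(e^y)$ is concave for $y<0$. Let $\sigma$ be its slope at $\log a$. If $\sigma<1/w$, then
\[
\int_a^{1-\eps_2}L\,\frac{d\xi}\xi<L(a)\int_0^{-\log a}e^{y/w}dy=wL(a)\frac{\delta}{1-\delta}.
\]
So the atom at $a$ has posterior probability greater than $1-\delta$. If $\sigma\geq1/w$, then $m\geq1$ and $\int_0^aL\,d\xi/\xi\leq wL(a)$. In this case
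\[
\pi_-(\xi\leq x\giv N^+=m)=\frac{wL(a)+\int_a^xL\,d\xi/\xi}{wL(a)+\int_a^{1-\eps_2}L\,d\xi/\xi}
\geq\frac{\int_0^xL\,d\xi/\xi}{\int_0^1L\,d\xi/\xi}=\P_x(N^+\geq m).
\]
Hence, for $\alpha\leq1-\delta$, the assertion $\{\xi>x\}$ can reach posterior probability $1-\alpha$ only if the binomial tail at the observed count is at most $\alpha$. This has $\P_x$-probability at most $\alpha$. Every convex assertion that omits $x$ lies on one side of $x$, so the set is calibrated.

3. On $(\eps_1,1-\eps_2]$, the posterior is proportional to ${\rm Beta}(m,n-m+1)$. Under the stated condition, $L$ is at most $e^{-cn}L(m/n)$ outside $(\eps_1,1-\eps_2)$, and the same holds for $L/\xi$ up to a constant factor. Also $\int_0^1L\,d\xi/\xi\geq cL(m/n)/n$. So the atom and the omitted beta tails have exponentially small mass.

4. If $m\geq1$, then $wL(a)\leq wa\to0$, and the posterior of $\xi$ tends to ${\rm Beta}(m,n-m+1)$. If $m=0$, then $wL(a)\to\infty$, and it tends weakly to the unit mass at $0$. In both cases its mean tends to $m/(n+1)$. Finally, $\theta-\xi\to0$ uniformly.\qed

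\end{document}
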